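# A Fourth-Root Law for Newton Steps in the Combined Feasible–Infeasible Point Continuation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian's continuation method replaces a strongly monotone variational inequality with $m$ concave constraints by a sequence of smooth systems with parameters $\varepsilon_k\ge0$ and $\mu_k>0$ tending to zero. We determine how fast the parameters may change when each system is solved by Newton's method with full steps, started at the solution of the previous system. We keep Jian's assumptions, which include linear independence of the active gradients but not strict complementarity. If $\varepsilon_k/\sqrt{\mu_k}$ has a finite limit and $|\log(\mu_{k+1}/\mu_k)|\le\frac12m^{-1/4}$, then Newton's method solves all but finitely many of the systems. The exponent is sharp. For every sufficiently large $m$ there is one affine problem on which Newton's method fails whenever $|\log(\mu_{k+1}/\mu_k)|\ge Cm^{-1/4}$ and $\varepsilon_k,\varepsilon_{k+1}$ are small. We also characterize the parameter sequences that eventually work on every problem, and those that eventually work on every affine problem.

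**Key words:** Variational inequality problems, Strongly monotone function, Continuation method, Newton's method, Degenerate solution, Lower bound

## 1. Introduction

Let $F:R^n\to R^n$ be strongly monotone, and let $X=\{x\in R^n\mid g_i(x)\ge0,\ i=1,\dots,m\}$ with concave $g_i$. The variational inequality problem asks for $x^*\in X$ with

$$\mathrm{VIP}(X,F)\qquad F(x^*)^T(x-x^*)\ge0\quad\forall x\in X.$$

Following Chen and Harker [2] and Kanzow and Jiang [3], Jian [1] approximates this problem by the system

$$F(x)-\nabla g(x)y=0,\qquad (1+\varepsilon)y_i+g_i(x)-\sqrt{4\mu+((1-\varepsilon)y_i-g_i(x))^2}=0\quad(i=1,\dots,m).\tag{1}$$

Its solution is feasible if $\varepsilon=0$ and may be infeasible if $\varepsilon>0$. The algorithm in [1] takes any sequence $(\varepsilon_k,\mu_k)\to(0,0)$ and solves each system starting from the previous point. Two results support it. The exact solutions converge for every such sequence [1, Theorem 7], and Newton's method converges near each exact solution [1, Theorem 4].

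These results leave open whether the previous solution is close enough for Newton's method. Under strict complementarity it eventually is, whatever the sequence (Remark 1). Without strict complementarity, the region of convergence can shrink as fast as the distance between consecutive solutions.

In this paper we settle the question for Newton's method with full steps, under the assumptions of [1].

* If $\varepsilon_k/\sqrt{\mu_k}$ has a finite limit, then $\log\mu$ may eventually change by $\frac12m^{-1/4}$ per step on every problem with $m$ constraints (Theorem 2).
* For large $m$ there is a single affine problem on which every change of at least $Cm^{-1/4}$ fails, provided the old and new values of $\varepsilon$ are small (Theorem 3). This also covers adaptively chosen parameters.
* A sequence eventually works on every problem if and only if
$$\frac{\mu_{k+1}}{\mu_k}\to1,\qquad |\varepsilon_{k+1}-\varepsilon_k|=o(\varepsilon_k+\sqrt{\mu_k}),\qquad |\varepsilon_{k+1}-\varepsilon_k|=O(\sqrt{\mu_k})\tag{2}$$
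(Theorem 5). For affine problems, the last two conditions are replaced by one condition on each of the ratios $\varepsilon_k^r/\sqrt{\mu_k}$, $r=1,2,\dots$ (Theorem 4).

Newton's method after a change of the parameter was studied for the logarithmic barrier, under strict complementarity, by M. H. Wright [4] and S. J. Wright [5]. Global complexity bounds for methods based on the smoothing function in (1) were given by Xu and Burke [6], Burke and Xu [7], and Dai, Diao, Liu and Zhang [8]. These are upper bounds for particular algorithms.

The work closest to our positive result concerns interior point methods. Steps of fourth-root size occur in the anticipated analysis of Mizuno, Todd and Ye [9], and Monteiro and Wright [10] relate the asymptotic rate on degenerate linear complementarity problems to the number of degenerate indices. Lemma 3 adapts the usual scaling argument of that theory. There the step is limited by a prescribed neighborhood, whereas our lower bound shows that Newton's method itself does not converge.

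Cycles of the nonsmooth Newton method were found by Ben Gharbia and Gilbert [11] and by Griewank, Bernt, Radons and Streubel [12]. The ring in Section 4 is a smoothed form of the cyclic example in [12]. Our addition is a mechanism that turns a small change of the parameters into an entry to such a cycle, arbitrarily close to the solution.

We write $w=(x,y)$ and $\nu=\sqrt\mu$. Norms without a subscript are Euclidean.

## 2. The continuation method and its Newton steps

Throughout, a *problem* satisfies the assumptions of [1]: $F$ is continuously differentiable and strongly monotone on $R^n$, the $g_i$ are concave and twice continuously differentiable, $X\neq\emptyset$, and the gradients of the constraints active at $x^*$ are linearly independent (LICQ). Let $y^*$ be the multiplier vector and $w^*=(x^*,y^*)$. A problem is *affine* if $F$ and $g$ are affine.

**THEOREM 1** [1, Theorems 2, 6 and 7]. *For $\varepsilon\ge0$ and $\nu>0$, system (1) has a unique solution $w(\varepsilon,\nu)$. It satisfies $y_i>0$ and $y_i(g_i(x)+\varepsilon y_i)=\nu^2$, and it tends to $w^*$ as $(\varepsilon,\nu)\to(0,0)$.*

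**DEFINITION 1.** A *schedule* is a sequence $(\varepsilon_k,\mu_k)\to(0,0)$ with $\varepsilon_k\ge0$ and $\mu_k>0$. Put $w_k=w(\varepsilon_k,\nu_k)$. Step $k$ *succeeds* if Newton's method with full steps, applied to (1) with parameters $(\varepsilon_{k+1},\mu_{k+1})$ and started at $w_k$, is well defined and converges to $w_{k+1}$. The schedule is *admissible* for a problem if all but finitely many steps succeed.

**DEFINITION 2.** An index $i$ is *degenerate* if $g_i(x^*)=y_i^*=0$.

Put

$$L(w)=F(x)-\nabla g(x)y,\qquad s=g(x)+\varepsilon y,\qquad u=u(w,\varepsilon)=y-s,\qquad p(v)=\frac{v+\sqrt{v^2+4}}2.$$

Dividing the last $m$ equations of (1) by two does not affect Newton's method, and gives

$$\Phi(w,\varepsilon,\nu):=\big(L(w),\ y-\nu p(u/\nu)\big)=0,$$

where $p$ acts componentwise. Let $H(w)$ be the Jacobian of $L$ in $x$. The Jacobian of $\Phi$ in $w$ is the matrix $A(w,\varepsilon,\theta)$, with $\theta_i=p'(u_i/\nu)$, defined by

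$$Az=\Big(Hz_x-\nabla g\,z_y,\ \big((1-\theta_i)z_{y,i}+\theta_iz_{s,i}\big)_{i}\Big),\qquad z_s:=\nabla g^Tz_x+\varepsilon z_y.\tag{3}$$

For scalar $u$ let $a(u)=\operatorname{arsinh}(u/2)$. Then

$$p(u)=e^{a(u)},\qquad p'(u)=\frac{e^{a(u)}}{2\cosh a(u)},\qquad c(u):=p(u)-up'(u)=\frac2{\sqrt{u^2+4}},$$

and $p'(-u)=1-p'(u)\le u^{-2}$ for $u>0$. The tangent to $p$ at $u$ and its error at $v$ are

$$T(u,v)=p'(u)v+c(u),\qquad \Gamma(u,v)=p(v)-T(u,v)=\frac{\cosh(a(u)-a(v))-1}{\cosh a(u)}.\tag{4}$$

## 3. The convergence of the Newton steps

In this section the problem is fixed, and constants may depend on it.

**LEMMA 1.**

(i) *$A(w^*,0,\theta)$ is nonsingular for every $\theta\in[0,1]^m$ such that $\theta_i=0$ whenever $g_i(x^*)>0$.*

(ii) *There is a constant $K$ such that the inverse Jacobian of $\Phi$ has norm at most $K$ for all $(w,\varepsilon,\nu)$ near $(w^*,0,0)$ with $\nu>0$.*

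(iii) *For small $\varepsilon\ge0$ and $\nu>0$, the function $w(\varepsilon,\nu)$ is continuously differentiable with bounded derivatives.*

*Proof.* Let $Az=0$. By (3), $z_{y,i}z_{s,i}\le0$ for all $i$, so $z_x^THz_x=z_y^Tz_s\le0$. Since $H(w^*)$ is positive definite, $z_x=0$. Hence $\nabla g\,z_y=0$. Also $z_{y,i}=0$ for inactive $i$, so LICQ gives $z_y=0$. This proves (i).

For inactive $i$ we have $p'(u_i/\nu)\to0$ as $(w,\varepsilon,\nu)\to(w^*,0,0)$. Thus (ii) follows by compactness. The derivatives $\Phi_\varepsilon=(0,(\theta_iy_i)_i)$ and $\Phi_\nu=(0,-c(u/\nu))$ are bounded, so the implicit function theorem gives (iii). □

**REMARK 1.** If no index is degenerate, the Jacobian of $\Phi$ has a nonsingular limit at $(w^*,0,0)$. Newton's method then converges on a fixed neighborhood of $w^*$ for all small parameters, and every schedule is admissible.

The next lemma says that the degenerate components are nearly homogeneous in $(\varepsilon,\nu)$.

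**LEMMA 2.** *Let $i$ be degenerate and $U(\varepsilon,\nu)=u_i(w(\varepsilon,\nu),\varepsilon)$. Then, for small parameters, $U$ has bounded derivatives and*

$$\varepsilon U_\varepsilon+\nu U_\nu=U+o(\varepsilon+\nu).\tag{5}$$

*Proof.* Boundedness follows from Lemma 1(iii), which also gives $w-w^*=O(\varepsilon+\nu)$ for $w=w(\varepsilon,\nu)$. Let $u^*=y^*-g(x^*)$, and let primes denote Jacobians in $w$. Then

$$L'(w)(w-w^*)=o(\varepsilon+\nu),\qquad u'(w)(w-w^*)-\varepsilon y=u-u^*+o(\varepsilon+\nu).\tag{6}$$

Up to $o(\varepsilon+\nu)$, component $l$ of the second block of $A(w-w^*)+\varepsilon\Phi_\varepsilon+\nu\Phi_\nu$ therefore equals

$$y_l-y_l^*-\theta_l(u_l-u_l^*)-\nu c(u_l/\nu)=\theta_lu_l^*-\max\{u_l^*,0\}.$$

This is zero if $u_l^*=0$ and is $O(\nu^2)$ otherwise. By Lemma 1(ii),

$$\varepsilon w_\varepsilon+\nu w_\nu=w-w^*+o(\varepsilon+\nu).$$

The chain rule, (6) and $u_i^*=0$ now give (5). □

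Let $\bar w=w(\varepsilon,\nu)$, and mark all quantities at $\bar w$ by a bar. Define

$$\delta_i(w)=a(u_i/\nu)-a(\bar u_i/\nu).$$

The fourth root appears because Newton's method needs $\delta$ to be small only in the $4$-norm.

**LEMMA 3.** *Let $R>0$. If $(\varepsilon,\nu)$ is small enough, then Newton's method converges to $\bar w$ from every $w$ with $\|w-\bar w\|\le R\nu$ and $\|\delta(w)\|_4\le1/3$.*

*Proof.* We may assume $R\ge K$. Put $\omega=\|w-\bar w\|/\nu$ and $a_i=a(u_i/\nu)$. Below, $\eta$ denotes quantities that tend to zero with $(\varepsilon,\nu)$, uniformly in these $w$.

Let $w^+$ be the Newton iterate. Since $L$ and $u$ are continuously differentiable, Lemma 1(ii) gives

$$\|w^+-\bar w-z\|\le\eta\nu\omega,\qquad\text{where}\quad Az=-\big(0,\ \nu\Gamma(u/\nu,\bar u/\nu)\big).$$

For $|\delta_i|\le1/3$ we have $2(\cosh\delta_i-1)\le1.01\delta_i^2$. Hence $\|z\|\le K\nu\|\delta\|_4^2$, and

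$$\omega^+\le K\|\delta\|_4^2+\eta\omega.\tag{7}$$

Put $P_i=e^{-a_i}z_{y,i}/\nu$ and $S_i=e^{a_i}z_{s,i}/\nu$. The matrix $H$ is positive definite near $w^*$, so (3) and (4) give

$$P_i+S_i=-2(\cosh\delta_i-1),\qquad \nu^2P^TS=z_x^THz_x+\varepsilon\|z_y\|^2\ge0.$$

Thus $\|P\|^2+\|S\|^2\le(1.01\|\delta\|_4^2)^2$. The numbers $\rho_i=e^{1/3}\max\{|P_i|,|S_i|\}$ therefore satisfy $\|\rho\|\le1.41\|\delta\|_4^2<0.16$. Moreover,

$$\bar y_i+z_{y,i}=\bar y_i(1+e^{\delta_i}P_i),\qquad \bar s_i+z_{s,i}=\bar s_i(1+e^{-\delta_i}S_i).$$

Both factors in parentheses lie in $[e^{-\ell_i},e^{\ell_i}]$, where $\ell_i=-\log(1-\rho_i)$. Since $\bar y_i=\nu e^{\bar a_i}$ and $\bar s_i=\nu e^{-\bar a_i}$,

$$2\nu\sinh(\bar a_i-\ell_i)\le\bar u_i+z_{y,i}-z_{s,i}\le2\nu\sinh(\bar a_i+\ell_i).$$

The vector $u(w^+,\varepsilon)$ differs from $\bar u+z_y-z_s$ by at most $\eta(\nu\omega+\|z\|)$. The function $a$ is Lipschitz and $\|\ell\|\le1.7\|\delta\|_4^2$. Consequently

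$$\|\delta^+\|_4\le\|\delta^+\|\le2\|\delta\|_4^2+\eta\omega.\tag{8}$$

Let $V=\max\{3\|\delta\|_4,\omega/R\}\le1$. By (7) and (8), $V^+\le\frac34V$ once $\eta$ is small. The hypotheses thus hold at every iterate, and the iterates converge to $\bar w$. □

**THEOREM 2.** *Let a problem have at most $d$ degenerate indices, $d\ge1$. A schedule is admissible for it in each of the following cases.*

(a) *The ratios $\tau_k=\varepsilon_k/\nu_k$ are bounded, $\tau_{k+1}-\tau_k\to0$, and*
$$\limsup_{k\to\infty}|\log(\mu_{k+1}/\mu_k)|\le\tfrac12d^{-1/4}.$$

(b) *Conditions (2) hold.*

*Proof.* In both cases $\varepsilon_{k+1}-\varepsilon_k=O(\nu_k)$ and $\log(\nu_{k+1}/\nu_k)$ is bounded. Lemma 1(iii) gives $w_k-w_{k+1}=O(\nu_{k+1})$. By Lemma 3, it suffices to prove $\limsup\|\delta(w_k)\|_4\le1/4$, where $\delta$ is formed with the parameters $(\varepsilon_{k+1},\nu_{k+1})$.

We use the inequality $|a(\lambda v)-a(v)|\le|\log\lambda|$ for $\lambda>0$. If $i$ is not degenerate, both values of $u_i$ in the definition of $\delta_i$ tend to $u_i^*\ne0$, so $\delta_i\to0$.

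If $i$ is degenerate, then $y_i\to0$, so replacing $\varepsilon_{k+1}$ by $\varepsilon_k$ changes $u_i(w_k,\cdot)$ by $o(\nu_k)$. With $U_k=U(\varepsilon_k,\nu_k)$ we get

$$|\delta_i|\le\tfrac12|\log(\mu_{k+1}/\mu_k)|+|a(U_k/\nu_k)-a(U_{k+1}/\nu_{k+1})|+o(1).$$

It remains to show that the middle term tends to zero.

In case (a), regard $U(\tau\nu,\nu)/\nu$ as a function of $\tau$ and $\log\nu$. Its first partial derivative is $U_\varepsilon=O(1)$. Its second is $(\varepsilon U_\varepsilon+\nu U_\nu-U)/\nu$, which is $o(1)$ for bounded $\tau$ by (5). The claim follows.

In case (b) we argue along subsequences. If $\tau_k$ is bounded, then (2) gives $\tau_{k+1}-\tau_k\to0$, and the preceding argument applies. So let $\tau_k\to\infty$. On the segment from $(\varepsilon_k,\nu_k)$ to $(\varepsilon_{k+1},\nu_{k+1})$, the function $U$ varies by $O(\nu_k)$. This proves the claim if $|U_k|/\nu_k\to\infty$. If instead $U_k=O(\nu_k)$, dividing (5) by $\varepsilon$ shows that $U_\varepsilon=o(1)$ on the segment. Then

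$$|U_{k+1}-U_k|\le o(1)|\varepsilon_{k+1}-\varepsilon_k|+O(|\nu_{k+1}-\nu_k|)=o(\nu_k),$$

and the claim follows again. □

## 4. A problem on which longer steps fail

In all our constructions $n=m$ and $g(x)=x$. Then LICQ holds everywhere, and Newton's method is always well defined [1, Theorem 3]. We describe the relation $y=F(x)$ by prescribing $\xi=y-x$.

The coordinates consist of *control coordinates* and one or two *rings*. A ring has three coordinates, indexed modulo 3, and an input $b\in R^3$. Its equations are

$$\xi_{i+1}=\tfrac34(x_i+y_i)+b_{i+1}.\tag{9}$$

**LEMMA 4.** *Let the control part of $x$ be an affine function of the control part $y_c$ of $y$, with linear part $Q_c$ satisfying $y_c^TQ_cy_c\ge\frac12\|y_c\|^2$. Let the vector of all ring inputs be an affine function of $y_c$ whose linear part has norm at most $1/8$. Then these relations define an affine, strongly monotone $F$.*

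*Proof.* Let $Z$ be $\frac34$ times the cyclic shift. Equation (9) reads $x=(I+Z)^{-1}((I-Z)y-b)$. With $y=(I+Z)v$,

$$y^T(I+Z)^{-1}(I-Z)y=\tfrac7{16}\|v\|^2\ge\tfrac17\|y\|^2.$$

Also $\|(I+Z)^{-1}\|\le4$. The whole system is therefore $x=Qy+q$, where, with $y_r$ the ring part of $y$,

$$y^TQy\ge\tfrac12\|y_c\|^2+\tfrac17\|y_r\|^2-\tfrac12\|y_c\|\,\|y_r\|.$$

This form is positive definite, so $F(x)=Q^{-1}(x-q)$ is strongly monotone. □

Consider Newton's method for the parameters $(\varepsilon',\nu')$, and measure $x,y,\xi,u,b$ in units of $\nu'$. The affine relations hold at every iterate after the starting point. The remaining Newton equations are

$$y_i^+=\frac{\theta_i\xi_i^++c(u_i)}{1+\varepsilon'\theta_i}=\frac{T(u_i,\xi_i^+)}{1+\varepsilon'\theta_i},\qquad\theta_i=p'(u_i),\qquad u_i=\xi_i-\varepsilon'y_i.\tag{10}$$

In particular, $|y_i^+|\le|\xi_i^+|+1$. We call a ring *trapped at $i$* if $u_i\ge10$ and $u_{i+1}\le-10$.

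**LEMMA 5.** *Let $\varepsilon'\le1/100$ and $B\ge250$, and let $b$ be the input of a ring at the new iterate.*

(i) *If $\|b-t(1,-1,0)\|_\infty\le2B$ for some $t\ge20B$, then the ring becomes trapped, whatever the old iterate.*

(ii) *If the ring is trapped at $i$ and $\|b-B(1,1,1)\|_\infty\le B/25$, then it becomes trapped at $i+1$, and $x_{i+1}^+\le-18$.*

*Proof.* Put $D_i=2\theta_i/(1+\varepsilon'\theta_i)-1\in(-1,1)$. By (9) and (10),

$$\xi_{i+1}^+=\tfrac34D_i\xi_i^++f_{i+1},\qquad\|f-b\|_\infty\le\tfrac32.$$

Going once around the ring gives

$$\big(1-\tfrac{27}{64}D_1D_2D_3\big)\xi_i^+=f_i+\tfrac34D_{i-1}f_{i-1}+\tfrac9{16}D_{i-1}D_{i-2}f_{i-2}=:n_i.$$

The factor on the left lies in $(0,3/2)$. So $|n_i|\ge0.12B$ implies $|\xi_i^+|\ge20$ and $|u_i^+|\ge10$, both with the sign of $n_i$. A change of $f$ by $\sigma$ in the maximum norm changes $n_i$ by at most $\frac{37}{16}\sigma$.

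In case (i),

$$n_1\ge\tfrac7{16}t-4.7B\ge4B,\qquad n_2\le-\tfrac14t+4.7B\le-0.3B.$$

In case (ii), $\theta_i\ge0.99$ and $\theta_{i+1}\le0.01$, so $D_i\ge0.96$ and $D_{i+1}\le-0.98$. Also $\|f-B(1,1,1)\|_\infty\le B/20$. Hence

$$n_{i+1}\ge B-0.12B,\qquad n_{i+2}\le(1-0.735\cdot1.72)B+0.12B\le-0.14B.$$

Finally, $x_{i+1}^+=y_{i+1}^+-\xi_{i+1}^+\le1-0.99\,\xi_{i+1}^+\le-18$. □

Thus one large input traps a ring, and a nearly constant input keeps it trapped. We obtain the large input by adding up the linearization errors of many coordinates.

Let the control coordinates include two groups $I_0,I_1$ of $N$ coordinates each, with $\xi_i=0$ for $i\in I_0$. Let $\gamma$ and $\beta$ be the means of $y_i$ over $I_0$ and $I_1$. Put

$$B_1=250,\qquad B_2=1000B_1,\qquad t^*=20B_2,\qquad\Lambda=\sqrt N/50,$$

and always take $N$ so large that $\Lambda\ge B_2$. Given $\varphi\in[0,1]$, we attach two rings with inputs

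$$b^{(l)}=B_l\gamma\,(1,1,1)+t\,(1,-1,0)\quad(l=1,2),\qquad t=\Lambda(\varphi\gamma-\beta).\tag{11}$$

This linear map of $y_c$ has norm at most $\sqrt{14}/50<1/8$, as Lemma 4 requires. Write $\gamma_j,\beta_j,t_j$ for the values at Newton iterate $j$. By (10), $0<\gamma_j\le1$ for $j\ge1$.

**LEMMA 6.** *Suppose that $\varepsilon'\le1/100$, that $\gamma_j\ge49/50$ for $j\ge2$, and that*

$$\max\{t_1,t_2\}\ge t^*,\qquad t_2\ge-1,\qquad|t_j|\le1\quad(j\ge3).$$

*Then the Newton iterates do not converge, and each iterate from the third on has a component $x_i\le-18$.*

*Proof.* If $t_2\ge20B_1$, the first ring is trapped at iterate 2, and Lemma 5(ii) applies to it at all later iterates. Otherwise $t_1\ge20B_2$ and $|t_2|\le B_2/50$. Then the second ring is trapped at iterate 1, and Lemma 5(ii) applies to it at all later iterates. In each such iteration, one component of $u$ moves from at most $-10$ to at least $10$. □

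**THEOREM 3.** *There are absolute constants $C,c_0,m_0>0$ with the following property. For every $m\ge m_0$ there is a linear, strongly monotone $F$, with $X=R^m_+$, such that whenever*

$$0\le\varepsilon,\varepsilon'\le\bar\varepsilon:=c_0/\sqrt m,\qquad|\log(\mu'/\mu)|\ge Cm^{-1/4},$$

*Newton's method for (1) with parameters $(\varepsilon',\mu')$ does not converge from $w(\varepsilon,\sqrt\mu)$. Every iterate from the third on violates a constraint by at least $18\sqrt{\mu'}$. The same holds for every starting point within $\bar\varepsilon\sqrt\mu$ of $w(\varepsilon,\sqrt\mu)$ in the maximum norm.*

*Proof.* Let $N=\lfloor(m-6)/2\rfloor$. If $m$ is odd, add one control coordinate with $\xi_i=0$. Use (11) with

$$\xi_i=-\gamma\quad(i\in I_1),\qquad\varphi=p(-1).$$

Here $y_c^TQ_cy_c=\|y_c\|^2+N\gamma\beta\ge\frac12\|y_c\|^2$, so Lemma 4 applies. All implied constants in this proof are absolute.

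Put $\lambda=\sqrt{\mu/\mu'}$. In units of $\nu'$, the old solution has $y_i=\lambda/\sqrt{1+\varepsilon}$ on $I_0$ and $0<y_i\le\lambda$ on $I_1$. At the starting point, therefore,

$$u_i=O(\bar\varepsilon\lambda)\quad(i\in I_0),\qquad u_i=-\lambda(1+O(\bar\varepsilon))\quad(i\in I_1).$$

At each iterate $j\ge1$, (10) gives $|y_i|\le1$ on both groups. Hence $u_i=O(\bar\varepsilon)$ on $I_0$ and $u_i=-\gamma_j+O(\bar\varepsilon)$ on $I_1$. It follows that $\gamma_j=1-O(\bar\varepsilon)$ for $j\ge2$, and also for $j=1$ if $\lambda\le3$.

For $|v|\le1$, the function $(1+|u|)\,\partial_uT(u,v)=(1+|u|)\,p''(u)(v-u)$ is bounded. So (10) yields

$$\beta_1=T(-\lambda,-\gamma_1)+O(\bar\varepsilon),\qquad\beta_2=T(-\gamma_1,-1)+O(\bar\varepsilon),\qquad\beta_j=\varphi+O(\bar\varepsilon)\quad(j\ge3).$$

With $G(\lambda)=\Gamma(-\lambda,-1)\ge0$, we obtain

$$\frac{t_1}\Lambda\ge G(\lambda)-2(1-\gamma_1)-O(\bar\varepsilon),\qquad\frac{t_2}\Lambda=G(\gamma_1)+O(\bar\varepsilon),\qquad\frac{t_j}\Lambda=O(\bar\varepsilon)\quad(j\ge3).\tag{12}$$

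Since $G(1)=0$ and $G'(\lambda)=p''(\lambda)(\lambda-1)$, there is $c_1\in(0,1)$ with $G(\lambda)\ge c_1\min\{1,\log^2\lambda\}$. There are three cases.

* If $\lambda\le3$, then $t_1/\Lambda\ge G(\lambda)-O(\bar\varepsilon)$.
* If $\lambda>3$ and $1-\gamma_1\le c_1/4$, then $t_1/\Lambda\ge c_1/2-O(\bar\varepsilon)$.
* If $\lambda>3$ and $1-\gamma_1>c_1/4$, then $t_2/\Lambda\ge G(1-c_1/4)-O(\bar\varepsilon)$.

Choose $c_0$ so small that $\bar\varepsilon\le1/100$ and each error term above is at most $1/\Lambda$. For large $m$ we have $\Lambda\ge\sqrt m/100$. Hence, for an absolute $c_2>0$,

$$\max\{t_1,t_2\}\ge c_2\sqrt m\,\min\{1,\log^2\lambda\}-1.$$

By assumption, $\log^2\lambda\ge C^2/(4\sqrt m)$. The right side is at least $t^*$ if first $C$ and then $m_0$ are taken large enough. The other hypotheses of Lemma 6 follow from (12) and the estimate for $\gamma_j$. □

**COROLLARY 1.** *On the problem of Theorem 3, a run with $\varepsilon_k\le\bar\varepsilon$ in which every step succeeds needs at least $C^{-1}m^{1/4}\log(\mu_0/\sigma^2)$ steps to reach $\|x_k-x^*\|\le\sigma$, however the parameters are chosen. On every problem with $m$ constraints, the schedule $\mu_{k+1}=\exp(-\frac12m^{-1/4})\mu_k$ is admissible, both with $\varepsilon_k\equiv0$ and with $\varepsilon_k=\mu_k$.*

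*Proof.* In Theorem 3 we have $x^*=0$, and the coordinates in $I_0$ give $\|x_k\|\ge\sqrt{\mu_k}$. Each successful step changes $\log\mu$ by less than $Cm^{-1/4}$. The second statement is Theorem 2(a). □

## 5. The admissible schedules

We first treat affine problems. For $u,v\ge0$ put

$$E(u,v)=\frac{(u-v)^2}{(1+u)^2(1+v)}.$$

For two sequences, write $u\approx v$ if $u-v=o(1+|v|)$.

**LEMMA 7.**

(i) *For each constant $\lambda\ne0$ and all $u,v\ge0$, the value $\Gamma(\lambda u,\lambda v)$ lies between two positive multiples of $E(u,v)$, with factors depending only on $\lambda$.*

(ii) *If $\tilde u\approx u$ and $\tilde v\approx v$, then $\Gamma(\tilde u,\tilde v)=(1+o(1))\Gamma(u,v)+o(1)$.*

(iii) *If $E(u,v)\to0$ and one of $u,v$ has a limit in $[0,\infty]$, then the other has the same limit. If the limit is infinite, then $v/u^2\to0$.*

*Proof.* By (4),

$$\Gamma(-u,-v)=\Gamma(u,v)=\frac{(p(u)-p(v))^2}{p(v)(1+p(u)^2)}.$$

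Since $p(0)=1$ and $\frac12\le p'\le1$ on $[0,\infty)$, (i) follows. In (ii), the values of $a$ in (4) change by $o(1)$. In (iii), $E$ cannot tend to zero along a subsequence on which one variable is bounded and the other tends to infinity. If both are bounded, $E\to0$ gives $u-v\to0$. Finally, $E(u,v)\ge v/(32u^2)$ when $v\ge2u\ge2$, while $v/u^2\le2/u$ when $v\le2u$. □

**THEOREM 4.** *A schedule is admissible for every affine problem if and only if $\mu_{k+1}/\mu_k\to1$ and*

$$E\left(\frac{\varepsilon_k^r}{\sqrt{\mu_k}},\frac{\varepsilon_{k+1}^r}{\sqrt{\mu_{k+1}}}\right)\to0\qquad\text{for every integer }r\ge1.\tag{13}$$

*Proof.* Write $\tau_r=\varepsilon_k^r/\nu_k$ and $\tau_r'=\varepsilon_{k+1}^r/\nu_{k+1}$, suppressing $k$. Put also $\tau_0=1/\nu_k$ and $\tau_0'=1/\nu_{k+1}$. If $\mu_{k+1}/\mu_k\to1$, then $E(\tau_0,\tau_0')\to0$.

*Sufficiency.* By Lemma 1(iii), the limit $w^0(\varepsilon)=\lim_{\nu\to0}w(\varepsilon,\nu)$ exists for small $\varepsilon$. It is continuous, and $w(\varepsilon,\nu)-w^0(\varepsilon)=O(\nu)$. It satisfies $L=0$ and $y_i=\theta_iu_i$ for some $\theta\in\{0,1\}^m$ as in Lemma 1(i).

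For small $\varepsilon$, each of these finitely many linear systems has a unique solution, which is rational in $\varepsilon$. Two different rational functions disagree at all small $\varepsilon>0$. By continuity, $w^0$ is a single rational function near zero. Thus

$$u_i^0(\varepsilon):=u_i(w^0(\varepsilon),\varepsilon)=\lambda_i\varepsilon^{r_i}(1+O(\varepsilon)),$$

with integers $r_i\ge0$ and possibly $\lambda_i=0$.

Suppose infinitely many steps fail. Pass to a subsequence of them along which

$$\frac{u_i^0(\varepsilon_k)}{\nu_k}\to\sigma_i\in[-\infty,\infty],\qquad\frac{w_k-w^0(\varepsilon_k)}{\nu_k}\to z,\qquad\frac{w_{k+1}-w^0(\varepsilon_{k+1})}{\nu_{k+1}}\to\tilde z.$$

By (13) and Lemma 7(iii), also $u_i^0(\varepsilon_{k+1})/\nu_{k+1}\to\sigma_i$. Hence both $z$ and $\tilde z$ satisfy

$$L'z=0,\qquad z_{y,i}=q_i(z_{y,i}-\nabla g_i^Tz_x).$$

Here $q_i(v)=p(\sigma_i+v)-\max\{\sigma_i,0\}$ for finite $\sigma_i$, while $q_i(v)=v$ for $\sigma_i=\infty$ and $q_i(v)=0$ for $\sigma_i=-\infty$. The slopes of $q_i$ lie in $[0,1]$ and vanish for inactive $i$. Subtracting the two systems and using Lemma 1(i), we get $z=\tilde z$.

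Now compare $u_i=u_i(w_k,\varepsilon_{k+1})/\nu_{k+1}$ with $\bar u_i=u_i(w_{k+1},\varepsilon_{k+1})/\nu_{k+1}$. At a solution, $0<y_i\le|y_i-s_i|+\nu$, so the change from $\varepsilon_k$ to $\varepsilon_{k+1}$ does not affect $u_i$ up to $\approx$. If $\sigma_i$ is finite, $u_i$ and $\bar u_i$ therefore have the same finite limit. Otherwise $u_i\approx\lambda_i\tau_{r_i}$ and $\bar u_i\approx\lambda_i\tau_{r_i}'$. In both cases $\Gamma(u_i,\bar u_i)\to0$, by Lemma 7.

Since the data are affine, these are the only linearization errors. By Lemma 1(ii), the first Newton iterate is within $o(\nu_{k+1})$ of $w_{k+1}$. Lemma 3 then shows that the step succeeds, a contradiction.

*Necessity.* Theorem 3, applied with arbitrarily large $m$, shows that $\mu_{k+1}/\mu_k\to1$. Suppose (13) fails, and let $r$ be the least exponent for which it does. Pass to a subsequence along which $\Gamma(-\tau_r,-\tau_r')\ge\Gamma_0>0$ and $p(-\tau_r')\to\varphi\in[0,1]$.

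Then $\max\{\tau_r,\tau_r'\}$ is bounded away from zero, so $\max\{\tau_l,\tau_l'\}\to\infty$ for $l<r$. By the minimality of $r$ and Lemma 7(iii),

$$\tau_l\to\infty,\qquad\tau_l'\to\infty,\qquad\tau_l'/\tau_l^2\to0\qquad(0\le l<r).\tag{14}$$

Use (11) with this $\varphi$, and fix $N$ so large that $\Lambda\Gamma_0>t^*$. Add control coordinates $0,\dots,r-1$ and set, in the original units,

$$\xi_0=\kappa^{-r},\qquad\xi_{l+1}=-\kappa x_l\quad(0\le l<r-1),\qquad\xi_i=\kappa x_{r-1}\quad(i\in I_1).$$

For a small fixed $\kappa>0$, the matrix $Q_c$ is close to the identity, so Lemma 4 applies.

We return to units of $\nu_{k+1}$. The estimates below are uniform in the Newton index $j$. We claim that, for $0\le l<r$,

$$\xi_l\approx\kappa^{l-r}\tau_l\ \text{ at }w_k,\qquad\xi_l\approx\kappa^{l-r}\tau_l'\ \text{ at every iterate }j\ge1.$$

This is clear for $l=0$. If it holds for $l$, then $u_l\approx\xi_l$ at the starting point and at all iterates. By (14), $(1-\theta_l)\xi_l^+\le\xi_l^+/u_l^2\to0$ and $c(u_l)\to0$. So (10) gives

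$$-x_l^+=\frac{\varepsilon_{k+1}\theta_l\xi_l^++(1-\theta_l)\xi_l^+-c(u_l)}{1+\varepsilon_{k+1}\theta_l}\approx\kappa^{l-r}\tau_{l+1}'.$$

The point $w_k$ is a fixed point of (10) for the old parameters, so likewise $-x_l\approx\kappa^{l-r}\tau_{l+1}$ there. This proves the claim by induction.

The case $l=r-1$ shows that, on $I_1$, we have $u_i\approx\xi_i\approx-\tau_r$ at the start and $u_i\approx\xi_i\approx-\tau_r'$ afterwards. Also $\gamma_j\to1$. By (4), (10) and Lemma 7(ii),

$$\liminf t_1\ge\Lambda\Gamma_0>t^*,\qquad t_j\to0\quad(j\ge2).$$

By Lemma 6, all late steps of the subsequence fail. □

**THEOREM 5.** *A schedule is admissible for every problem if and only if it satisfies the three conditions (2).*

*Proof.* Sufficiency is Theorem 2(b). Conversely, let the schedule be admissible for every problem. By Theorem 4, $\mu_{k+1}/\mu_k\to1$ and (13) holds.

Suppose that $|\varepsilon_{k+1}-\varepsilon_k|/\nu_k\to\infty$ along a subsequence. By (13) with $r=1$ and Lemma 7(iii), both $\varepsilon_k/\nu_k$ and $\varepsilon_{k+1}/\nu_k$ tend to infinity along it. Put

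$$\chi_k=-\frac{\varepsilon_k}{1+\varepsilon_k},\qquad R_k=\min\{|\chi_k|,\ |\chi_{k+1}|,\ |\chi_{k+1}-\chi_k|\}.$$

Then $\nu_k=o(R_k)$. Thin the subsequence so that all the open intervals of radius $R_k/2$ about $\chi_k$ and $\chi_{k+1}$ are disjoint. Let $\zeta$ be a smooth function that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Summing over the subsequence, define

$$h(v)=-\sum_k\nu_k\,\zeta\big((v-\chi_k)/R_k\big).$$

The heights and slopes of the summands tend to zero, so $h$ is continuously differentiable. Dropping finitely many summands makes $\sup|h'|$ as small as we wish.

Use (11) with $\varphi=1$, and fix $N$ so that $\Lambda\Gamma(-1,0)>t^*$. Add one control coordinate and set, in the original units,

$$\xi_0=1,\qquad\xi_i=h(x_0)\quad(i\in I_1).$$

Then $F(x)=Q^{-1}(x-q+h(x_0)\mathbf 1_{I_1})$, where $Q,q$ belong to the problem with $h=0$. This $F$ is strongly monotone when $\sup|h'|$ is small. In a Newton step, $h$ is replaced by its linearization, while (10) and the other relations are unchanged.

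By (10), $x_0=\chi_k+O(\mu_k)$ at $w_k$, and $x_0=\chi_{k+1}+O(\mu_k)$ at all later iterates. For large $k$, the function $h$ equals $-\nu_k$ near the first value and vanishes near the others. On $I_1$, therefore, $\xi_i=-\nu_k$ at iterates $0$ and $1$, and $\xi_i=0$ afterwards. In units of $\nu_{k+1}$ we obtain, uniformly in $j$,

$$\gamma_j\to1,\qquad t_2\to\Lambda\Gamma(-1,0),\qquad t_j\to0\quad(j\ge3).$$

By Lemma 6, infinitely many steps fail. This contradiction proves the third condition in (2).

Finally, suppose that $|\varepsilon_{k+1}-\varepsilon_k|/(\varepsilon_k+\nu_k)$ is bounded away from zero along a subsequence. By the third condition, $\varepsilon_k/\nu_k$ and $\varepsilon_{k+1}/\nu_{k+1}$ are bounded along it. Their difference is eventually bounded away from zero, which contradicts (13) with $r=1$. □

## 6. Examples and remarks

**EXAMPLE 1.** Let $\varepsilon_k=k^{-a}$ and $\mu_k=k^{-b}$ with $a,b>0$. By Theorem 4, this schedule is admissible for every affine problem. By Theorem 5, it is admissible for every problem if and only if $b\le2a+2$.

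**EXAMPLE 2.** The three schedules tested in [1, (18)–(20)] all have $\mu_k=2^{-k-1}$. On the problem of Theorem 3 with $m$ large, all their late steps fail.

The second of them has $\varepsilon_k=0$ for even $k\ge2$ and $\varepsilon_k=\frac12\sqrt{\mu_k}$ for odd $k\ge3$. It already fails with five variables. Take one ring with coordinates $1,2,3$, and set

$$\xi_4=10^6,\qquad\xi_5=x_4,\qquad b=-\frac{x_4}{1000}(1,1,1)-\frac{y_5}{20}(1,-1,0).$$

Lemma 4 applies. Let $k\to\infty$ through even values, and work in units of $\nu_{k+1}$. At the starting point, $u_5\to0$. At every later iterate, (10) gives $x_4\to-5\cdot10^5$. Hence $y_5\to1-2.5\cdot10^5$ at the first iterate, and $y_5\to p(-5\cdot10^5)\in(0,1)$ uniformly at all later ones. By Lemma 5 with $B=500$, the ring is trapped at the first iterate and stays trapped. So every late step with even $k$ fails.

**REMARK 2.** The constants $C$ and $m_0$ that come from our proof are very large, so Theorem 3 is a statement about the order of growth in $m$. Our constructions have nonsymmetric Jacobians, and we do not know whether the same lower bound holds when $F$ is a gradient.

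**REMARK 3.** The negative results concern solving each system by full Newton steps. In Theorem 3 the iterates stay within $O(\sqrt{\mu'})$ of $x^*$, with a constant depending on $m$. They fail to solve the system, and they remain infeasible even when $\varepsilon'=0$. The results do not restrict Newton's method with a line search, or methods such as [13] that update $\mu$ without solving the intermediate systems.
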